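# The $K$ function of a point process beyond the longest observed segment

Claude

*Autonomous unpublished manuscript*

**Abstract:** A stationary point process on $\mathbb R$ is observed on many segments of length at most $Q$. This work asks what such data can say about the reduced second moment function $K(t)$ when $t>Q$. For a weakly dependent process with intensity $\lambda$ and limiting variance $\sigma^2$ per unit length, the stationary processes having exactly the same law on $[0,Q]$ give values of $K(t)$ that fill an interval. When $t-Q$ is large and $t/Q$ is bounded, the endpoints of this interval lie about $2\sigma^2(\pi\lambda^2)^{-1}\log(t-Q)$ above and below the true value. An explicit bound, valid for every stationary process with finite second moments, attains this width. For Poisson segments we find the endpoints asymptotically for all $t>Q$, and to within a bounded multiple of $1/\lambda$ for $t\le 2Q$. For Poisson windows in $d\ge2$ dimensions, the width is of exact order $\lambda^{-(d+1)/(2d)}$.

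Key words: Reduced second moment function; partial identification; stationary extension; Bartlett spectrum; Mann–Whitney statistic.

AMS subject classifications: Primary 62M30; secondary 60G55, 42A82.

## 1. Introduction

Clustering in a stationary point process of intensity $\lambda$ is often summarized by the function $K$, where $\lambda K(t)$ is the mean number of further events within distance $t$ of a typical event. Edge-corrected estimators of $K(t)$ reweight observed pairs of events, so they require that pairs at distance $t$ fit inside some window.

Stein, Quashnock and Loh (2000) study these estimators for a process on $\mathbb R$ seen through many segments of bounded length. If $Q$ is the greatest length, their estimators apply for $t<Q$. For Poisson data on equal segments, the variance of their preferred estimator diverges like $-\log(1-t/Q)$. Yet the question behind their data, a catalog of absorbers along quasar lines-of-sight, concerns clustering at the largest scales. It is therefore natural to ask what the segments say about $K(t)$ for $t>Q$.

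Even infinitely many independent segments reveal only the law of the process $M$ on $[0,Q]$. Call a simple stationary process with this law on $[0,Q]$ an *extension*. Let $K^+(t)$ and $K^-(t)$ be the supremum and infimum, over all extensions, of the $K$ function at $t$. Mixtures of extensions are extensions, so every intermediate value occurs. In the terminology of Manski (2003), $K^\pm(t)$ are the endpoints of the identification region.

As a simple example, take a Poisson pattern on $(0,Q]$ and repeat it periodically. The result is Poisson on every segment of length $Q$, but its $K$ function is $2t+2\lfloor t/Q\rfloor/\lambda$. One might expect exact repetition to be the strongest clustering that the segments can hide. It is not: for $Q<t<2Q$, the largest possible excess is about $2(\pi\lambda)^{-1}\log\{\lambda(t-Q)\}$ when $\lambda(t-Q)$ is large, and an equally large deficit is possible.

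Several lines of earlier work bear on this problem. Moran (1967), Szász (1970) and Baddeley and Silverman (1984) construct processes that imitate particular features of a Poisson process. Pivato (2001) and Goldstein, et al. (2017) study when a law on a window of a lattice has a stationary extension. Efimov, Gaál and Révész (2017) and Gorbachev and Tikhonov (2019) compare integrals of a nonnegative positive definite function over long and short intervals. Inequalities of that kind control $K(t)$ only up to a constant factor. Carneiro, et al. (2022) and Das, Ismoilov and Ramos (2025) use Fourier majorants to bound pair correlation quantities in number theory outside the range in which they are known, and our outer bound is in the same spirit.

The closest precedent we know is a second order analog in discrete time. If a stationary sequence is uncorrelated at lags $1,\ldots,n-1$, then its next $n$ correlations are Taylor coefficients of an analytic function bounded by 1. Landau (1913) showed that the largest sum of the first $m$ such coefficients is asymptotic to $\pi^{-1}\log m$. That result constrains only covariances. Here the competitors must be point processes that reproduce an entire, possibly dependent, law on $[0,Q]$. We know of no earlier determination of $K^\pm(t)$, even for Poisson segments.

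Section 2 gives a bound on $K(t)$ in terms of $K$ on $[0,Q)$, together with a method for constructing extensions. Section 3 treats Poisson segments at all distances. Section 4 contains the main result, that the bound is asymptotically attained on both sides for a broad class of dependent processes. Section 5 considers higher dimensions, where the logarithm is replaced by a power. Section 6 draws the consequences for confidence intervals. The propositions are proved in the appendix.

## 2. Methodology

Let $M$ be a simple stationary point process on $\mathbb R$ with intensity $\lambda>0$ and $EM(0,1]^2<\infty$. Define
$$
V(r)=\operatorname{var}M(0,r],\qquad D(r)=\lambda+\lambda^2\{K(r)-2r\},
$$
so that $V(r)=\int_0^rD(s)\,ds$. For $t>Q$, we write throughout
$$
u=t-Q,\qquad v=\min(u,Q),\qquad D_0=\frac{V(Q)-V(Q-v)}{v}.
$$
Thus $D_0$ is the average of $D$ over the last stretch of length $v$ that the segments can see.

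**Proposition 1.** *For $0<\epsilon\le v$, we have $|D(t)-D_0|\le w$, where*
$$
w=\frac2\pi\int_\epsilon^v\frac{V(r)}{r^2}\,dr+\frac4{\epsilon^2}\int_0^\epsilon V(r)\,dr+\frac{8u+9v}{v^3}\int_0^vV(r)\,dr+\lambda^2\epsilon .
$$

No mixing or ergodicity is assumed. Since $\lambda$, $D_0$ and $w$ are the same for all extensions,
$$
2t+\frac{D_0-\lambda-w}{\lambda^2}\le K^-(t)\le K^+(t)\le 2t+\frac{D_0-\lambda+w}{\lambda^2}.\tag{1}
$$

We next construct extensions by adapting the familiar Markov extension of a lattice law (Goldstein, et al. 2017, Section 2). Write $t=J\Delta$, where $J\ge2$ is an integer and $\Delta\le u$. Let the *block* $B_k$ be the pattern of $M$ on $(k\Delta,(k+1)\Delta]$, translated to $(0,\Delta]$. Suppose $(B_0^*,\ldots,B_J^*)$ is a random vector of patterns whose first $J$ entries and last $J$ entries are each distributed as $(B_0,\ldots,B_{J-1})$. Then there is a stationary $J$-step Markov chain in which $J+1$ consecutive terms have the law of this vector.

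Lay the terms of the chain end to end and translate the result by an independent amount, uniform on $(0,\Delta)$. This yields a stationary point process $M^*$. An interval of length $Q\le(J-1)\Delta$ meets at most $J$ blocks, so $M^*$ is an extension.

For patterns $B$ and $B'$ on $(0,\Delta]$, define the Mann–Whitney count
$$
U(B,B')=\#\{(x,y)\in B\times B':y\le x\}.
$$
If $K^*$ is the $K$ function of $M^*$, then $\frac12\lambda^2\Delta K^*(t)$ is the expected number of pairs of events $x<y\le x+t$ with $x$ in block 0. Pairs with $y$ in blocks $0,\ldots,J-1$ contribute the same amount as they do for $M$, and pairs with $y$ in block $J$ are counted by $U$. Hence
$$
\lambda^2\{K^*(t)-K(t)\}=\frac2\Delta\{EU(B_0^*,B_J^*)-EU(B_0,B_J)\}.\tag{2}
$$

We are thus free to couple the two end blocks in any way that preserves the conditional law of each given the middle ones. The couplings used below make the fluctuations in one end block close to a Hilbert transform of those in the other.

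## 3. Asymptotic theory when the segments are Poisson

Write $\operatorname{sinc}x=(\sin x)/x$ and $\kappa=-\min_x\operatorname{sinc}x=0.2172\ldots$.

**Proposition 2.** *Suppose $M$ is Poisson with intensity $\lambda$.*

*(i) For $Q<t\le2Q$,*
$$
\lambda\{K^\pm(t)-2t\}=\pm\frac2\pi\log^+\{\lambda(t-Q)\}+O(1),
$$
*where the $O(1)$ term is bounded by an absolute constant.*

*(ii) As $\lambda Q\to\infty$, uniformly in $t\ge2Q$,*
$$
\lambda\{K^+(t)-2t\}\sim\frac2\pi\log(\lambda Q)+\frac{2t}Q,\qquad
\lambda\{2t-K^-(t)\}\sim\frac2\pi\log(\lambda Q)+\frac{2\kappa t}Q .
$$

Periodic repetition is therefore nearly extremal only once $t/Q$ is large compared with $\log(\lambda Q)$. At such distances, the segments can hide about 4.6 times as large an excess of pairs as a deficit. The constant $\kappa$ enters for the same reason as in the lower bounds of Carneiro, et al. (2022). The proposition also shows that long Poisson segments are informative at every scale, since $K(t)/(2t)-1=O\{\log(\lambda Q)/(\lambda Q)\}$ uniformly over $t>Q$ and over all extensions.

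Requiring the extension to be mixing does not change $K^\pm(t)$ in this case. Given an extension $M^*$, cut the line at the events of an independent Poisson process of rate $\nu$, and use an independent copy of $M^*$ on each piece. The result is again an extension. Two half-lines at distance $r$ are independent given that a cut separates them, which happens with probability $1-e^{-\nu r}$, so the new process is exponentially mixing. Its $K$ function is
$$
\int_{(0,t]}e^{-\nu s}\,dK^*(s)+2\int_0^t(1-e^{-\nu s})\,ds,
$$
which tends to $K^*(t)$ as $\nu\to0$.

## 4. Asymptotic theory for non-Poisson processes

Write $\tilde M(I)=M(I)-\lambda|I|$. Let $\mathcal F^-$ and $\mathcal F^+$ be the $\sigma$-fields generated by $M$ on $(-\infty,0]$ and on $(0,\infty)$. Define
$$
\theta(r)=\sup_{0<s\le r}\Big[\big\|E\{\tilde M(0,s]\mid\mathcal F^-\}\big\|_2+\big\|E\{\tilde M(-s,0]\mid\mathcal F^+\}\big\|_2\Big].
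$$
We assume:

(A) $M$ is ergodic under translation by 1;

(B) $\int_1^\infty r^{-3/2}\theta(r)\,dr<\infty$.

Condition (B) is that of Maxwell and Woodroofe (2000), imposed in both directions. Under (A) and (B), $\sigma^2=\lim_{r\to\infty}V(r)/r$ exists and is finite.

**Proposition 3.** *Suppose $M$ satisfies (A) and (B). Let $Q$ and $t$ vary so that $v\to\infty$ and $u/v=o(\log v)$. Then*
$$
K^\pm(t)=K(t)+\Big\{\pm\frac{2\sigma^2}{\pi\lambda^2}+o(1)\Big\}\log v .
$$
*The two bounds in (1), with $\epsilon=1$, have the same expansions.*

In particular, the result holds with $\log(t-Q)$ in place of $\log v$ whenever $t-Q\to\infty$ and $t/Q$ is bounded. The bounds in (1) use only the first two moments of $M$. Thus, when $\sigma>0$, no other feature of the patterns on the segments can improve them to first order.

The conditions hold for processes with a finite range of dependence. They also hold for stationary renewal processes whose waiting times have a density and a finite moment of order $2+\eta$, where $0<\eta\le1$. Such a process is mixing and reversible, and its renewal function is $\lambda r+O(1)$. If $\tau$ is the time of its first event after 0, then $E\tau^{1+\eta}<\infty$, so
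$$
\theta(r)=O\{1+\|\min(\tau,r)\|_2\}=O(r^{(1-\eta)/2}).
$$
The three main models simulated by Stein, Quashnock and Loh (2000) are of this kind, with $\lambda=1$ and $\sigma^2=\frac12$, 1 and 3. The corresponding coefficients of $\log v$ are $\pm1/\pi$, $\pm2/\pi$ and $\pm6/\pi$.

## 5. Windows in more than one dimension

Now let $W\subset\mathbb R^d$ be compact with nonempty interior, and define extensions and $K^\pm$ with $W$ in place of $[0,Q]$. Write $\mu_d$ for the volume of the unit ball and $W-W=\{x-y:x,y\in W\}$.

**Proposition 4.** *Suppose $d\ge2$, $M$ is Poisson with intensity $\lambda$, and some vector of length $t$ lies outside $W-W$. There are positive constants $c$ and $C$, depending only on $W$ and $t$, such that for all sufficiently large $\lambda$,*
$$
c\,\lambda^{-(d+1)/(2d)}\le\pm\{K^\pm(t)-\mu_dt^d\}\le C\,\lambda^{-(d+1)/(2d)} .
$$

For convex $W$, the condition says that $t$ exceeds the inradius of $W-W$. At all smaller distances, the rigid motion correction identifies $K(t)$. The number of extra neighbors per event that the windows can hide is of order $\lambda^{1/2-1/(2d)}$, an exponent familiar from the discrepancy of point sets with respect to balls (Beck 1987).

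## 6. Application to confidence intervals

Suppose we observe $p$ independent segments of length at most $Q$, and a confidence interval covers $K(t)$ with probability at least $1-\alpha$ for every stationary process. The data have the same law under all extensions. The interval therefore covers the values of any two given extensions simultaneously with probability at least $1-2\alpha$. It follows that its length is at least $K^+(t)-K^-(t)$ with probability at least $1-2\alpha$, however large $p$ may be.

Conversely, suppose all segments have length $Q$ and $EM(0,Q]^4<\infty$. Let $M_j$ be the process on segment $j$, and substitute in (1)
$$
\hat\lambda=\frac1{pQ}\sum_{j=1}^pM_j(0,Q],\qquad \hat V(r)=\frac1p\sum_{j=1}^pM_j(0,r]^2-\hat\lambda^2r^2 .
$$
The estimated endpoints are smooth functions of sample means with finite variances, so their errors are $O_P(p^{-1/2})$. If we widen the interval by $p^{-1/2}\log p$ on each side, its coverage tends to 1 and its length tends to $2w/\lambda^2$. In the setting of Proposition 3 with $\sigma>0$, this limiting length is asymptotically equal to $K^+(t)-K^-(t)$.

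The logarithm comes from asking for $K$ at a single distance. Inequality (6) in the appendix, with $\epsilon=v$, shows that the average of $D$ over $[t,t+v]$ is within $(8u+13v)v^{-3}\int_0^vV(r)\,dr$ of $D_0$. This quantity stays bounded if $V(r)=O(r)$ and $t/Q$ is bounded.

The absorber catalog is too sparse for these asymptotics to apply. It has $Q\approx440$ and $1/\lambda\approx236$, in units of $h^{-1}$ Mpc, so $\lambda Q<2$. Even if its segments were exactly Poisson, the periodic example shows that $K$ could exceed the Poisson value by more than half just beyond $Q$.

## 7. Summary

Stationarity alone restricts $K(t)$ at distances where no pair of events can be observed. For weakly dependent processes on the line, the remaining ambiguity is logarithmic in the distance by which $t$ exceeds the longest segment. Its coefficient is $2\sigma^2/(\pi\lambda^2)$, and a bound based on second moments attains it.

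We have not optimized the lower order terms in Proposition 1. The results for $t/Q$ of order $\log Q$ or more, and those for $d\ge2$, are proved only for Poisson windows. For $d\ge2$ they give the order of the width but not its constant.

## Appendix. Proofs

Write $\hat f(\omega)=\int e^{i\omega\cdot x}f(x)\,dx$. A stationary point process with locally finite second moments has a Bartlett spectrum. This is a positive measure $\Gamma$ such that $\operatorname{var}\int f\,dM=\int|\hat f|^2d\Gamma$ for bounded measurable $f$ of compact support (Daley and Vere-Jones 2003, Sections 8.2 and 8.6).

### Proof of Proposition 1

We have $V(r)=\int2(1-\cos r\omega)\omega^{-2}\Gamma(d\omega)$, with all integrands defined at 0 by continuity. The average of $D$ over an interval with center $a$ and length $h$ is therefore
$$
\bar D(a,h)=\int\frac{2\sin a\omega}{\omega}\operatorname{sinc}(h\omega/2)\,\Gamma(d\omega).\tag{3}
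$$
Since $D(r)+2\lambda^2r$ is nondecreasing,
$$
\bar D(t-\epsilon/2,\epsilon)-\lambda^2\epsilon\le D(t)\le\bar D(t+\epsilon/2,\epsilon)+\lambda^2\epsilon.\tag{4}
$$

Define the nonnegative functions
$$
F_h(\omega)=\frac1{h^2}\int_0^h2(1-\cos r\omega)\,dr,\qquad
G(\omega)=\frac2\pi\int_\epsilon^v\frac{2(1-\cos r\omega)}{r^2}\,dr .
$$
From $1-\operatorname{sinc}x\ge\min(x^2/8,1/2)$ we get $F_h(\omega)\ge\min(h\omega^2/4,1/h)$. From $\int_0^\infty2(1-\cos r\omega)r^{-2}dr=\pi|\omega|$ we get
$$
G(\omega)\ge2|\omega|-\frac{2\epsilon\omega^2}\pi-\frac8{\pi v}.
$$
Treating $|\omega|\le2/\epsilon$ and $|\omega|>2/\epsilon$ separately gives
$$
\min(2|\omega|,4/\epsilon)\le G+4F_\epsilon+3F_v\qquad\text{for }|\omega|\ge2/v.\tag{5}
$$

Let $a=t\pm\epsilon/2$ and $a_0=Q-v/2$, so that $D_0=\bar D(a_0,v)$ and $|a-a_0|\le u+v$. By (3), $|\bar D(a,\epsilon)-D_0|\le\int b(\omega)\omega^{-2}\Gamma(d\omega)$, where
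$$
b(\omega)=2|\omega|\,\big|\sin(a\omega)\operatorname{sinc}(\epsilon\omega/2)-\sin(a_0\omega)\operatorname{sinc}(v\omega/2)\big| .
$$
For $|\omega|\ge2/v$, (5) gives
$$
b\le\min(2|\omega|,4/\epsilon)+4/v\le G+4F_\epsilon+7F_v.
$$
For $|\omega|\le2/v$, both sinc factors lie in $[1-v^2\omega^2/24,\,1]$, so
$$
b\le2|\omega|\{(u+v)|\omega|+v^2\omega^2/24\}\le(2u+13v/6)\,\omega^2\le(9+8u/v)F_v .
$$
Hence $b\le G+4F_\epsilon+(9+8u/v)F_v$ everywhere. Dividing by $\omega^2$, integrating against $\Gamma$ and using Fubini's theorem yields
$$
|\bar D(t\pm\epsilon/2,\epsilon)-D_0|\le w-\lambda^2\epsilon .\tag{6}
$$
The proposition follows from (4) and (6). ∎

### The Mann–Whitney count

Divide $(0,\Delta]$ into $n\ge2$ cells of length $\delta=\Delta/n$. Let $B$ and $B'$ be arbitrarily dependent patterns, each distributed as $B_0$. Let $N$ and $N'$ be their vectors of cell counts, and let $X$ and $X'$ be these vectors minus their means. Define the $n\times n$ matrix $S$ by $S_{ij}=\frac12\operatorname{sgn}(i-j)$.

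If $U_i\in[0,N_iN_i']$ is the contribution to $U$ from pairs with both points in cell $i$, then
$$
U=\tfrac12\Big(\sum_iN_i\Big)\Big(\sum_iN_i'\Big)+N^TSN'+\sum_i\big(U_i-\tfrac12N_iN_i'\big).
$$
The entries of $S$ sum to 0, so $EN^TSN'=EX^TSX'$. By the Cauchy–Schwarz inequality,
$$
\big|EU(B,B')-\tfrac12\lambda^2\Delta^2-EX^TSX'\big|\le\tfrac12V(\Delta)+\tfrac12nEM(0,\delta]^2.\tag{7}
$$

Since $S$ is real and skew-symmetric, $S=RH$, where $R=(S^TS)^{1/2}$ and $H$ is an orthogonal matrix commuting with $R$. For a random vector $x$, define the seminorm $\|x\|_R=(Ex^TRx)^{1/2}$. Then $\|Hx\|_R=\|x\|_R$ and
$$
|Ex^TSy|\le\|x\|_R\|y\|_R.\tag{8}
$$
The first part of the next lemma is a standard calculation in the theory of triangular truncation (Mathias 1993).

**Lemma 1.** *We have $\operatorname{tr}R=\pi^{-1}n\log n+O(n)$. Furthermore, suppose $\psi$ is nondecreasing and the random vector $e$ satisfies $E(e_{i+1}+\cdots+e_{i+r})^2\le\psi(r)$ whenever $0\le i<i+r\le n$. Then*
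$$
\|e\|_R^2\le2\pi n\sum_{1\le2^j\le n}2^{-j}\psi(2^j).
$$

*Proof.* Extend vectors by $x_{j+n}=-x_j$, so that $(Sx)_j=\frac12\sum_{l=1}^{n-1}x_{j-l}$. The vectors $(e^{ij\omega})_{j=1}^n$ with $e^{in\omega}=-1$ and $\omega\in(-\pi,\pi]$ form an orthogonal basis of eigenvectors of $S$, with eigenvalues $-\frac i2\cot(\omega/2)$. Thus
$$
\operatorname{tr}R=\frac12\sum_{k=1}^n\Big|\cot\frac{(2k-1)\pi}{2n}\Big|=\frac n\pi\log n+O(n).
$$
Each such $\omega$ has $|\omega|\ge\pi/n$, so there is an $r=2^j\le n$ with $\pi/2<r|\omega|\le\pi$. For this $r$,
$$
\frac{\sin^2(r\omega/2)}{r\sin^2(\omega/2)}\ge\frac2{r\omega^2}\ge\frac2{\pi|\omega|}\ge\frac2\pi\cdot\frac12|\cot(\omega/2)| .
$$
Moving sums are diagonal in the same basis, so
$$
x^TRx\le\frac\pi2\sum_{r=2^j\le n}\frac1r\sum_{i=1}^n(x_{i+1}+\cdots+x_{i+r})^2 .
$$
Each moving sum of $e$ is a signed sum of at most two runs within $\{1,\ldots,n\}$, so its second moment is at most $4\psi(r)$. ∎

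### Proof of Proposition 2

Rescale so that $\lambda=1$. We use the dyadic coupling of Komlós, Major and Tusnády (1975), leaving the total count free.

**Lemma 2.** *Let $\Delta\ge2$, and let $n$ be the power of 2 for which $1\le\delta<2$. Let $T$ be Poisson with mean $\Delta$, and let $Z$ be an independent standard normal $n$-vector. From $T$, $Z$ and independent uniform variables, one can construct a unit rate Poisson pattern on $(0,\Delta]$ that has $T$ events and satisfies $\|X-\delta^{1/2}Z\|_R^2=O(n)$.*

*Proof.* For a union of cells $I$, let $\beta(I)$ be the sum of $\delta^{1/2}Z_i$ over its cells. If $I$ is a dyadic subinterval of $(0,\Delta]$ with at least two cells and with halves $I^-$ and $I^+$, set
$$
\zeta_I=|I|^{-1/2}\{\beta(I^-)-\beta(I^+)\}.
$$
These variables are independent and standard normal.

Start with $N(0,\Delta]=T$. Given $N(I)$, let $N(I^-)$ be the binomial$(N(I),\frac12)$ quantile transform of $\zeta_I$, and let $N(I^+)=N(I)-N(I^-)$. Finally, place events uniformly within cells. This gives a Poisson pattern.

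Tusnády's inequality (Bretagnolle and Massart 1989) states that the quantile transform satisfies
$$
\big|N(I^-)-\tfrac12N(I)-\tfrac12N(I)^{1/2}\zeta_I\big|\le1+\zeta_I^2/8 .
$$
Also, $N(I)$ is independent of $\zeta_I$, and $E\{N(I)^{1/2}-|I|^{1/2}\}^2\le1$. With $e(I)=N(I)-|I|-\beta(I)$, it follows that $\|e(I^-)-e(I^+)\|_2\le4$, and hence
$$
\|e(I^\pm)\|_2\le\tfrac12\|e(I)\|_2+2.
$$
Since $\|e(0,\Delta]\|_2=(2\Delta)^{1/2}$, induction gives $\|e(I)\|_2\le4+|I|(2/\Delta)^{1/2}$ for every dyadic $I$. A run of $r$ cells is a disjoint union of at most $2\log_2(2r)$ dyadic intervals. Lemma 1 therefore applies with $\psi(r)$ a constant multiple of $\log^2(2r)+r^2/n$, for which $\sum2^{-j}\psi(2^j)=O(1)$. ∎

We now construct the extensions. Let $t=J\Delta$ with $2\le\Delta\le u$, and put $m=\lceil Q/\Delta\rceil+1\le J$. Take independent standard normal $n$-vectors $Z^{(0)},\ldots,Z^{(J-1)}$, and extend them to a stationary sequence by
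$$
Z^{(k+J)}=\pm H^TZ^{(k)},
$$
with one fixed choice of sign. Independently, let $(T_k)$ be a stationary sequence of Poisson variables with mean $\Delta$, any $m$ consecutive terms of which are independent.

Construct block $k$ from $T_k$ and $Z^{(k)}$ by Lemma 2, using fresh uniform variables. Lay the blocks end to end and apply a uniform translation. Any $m$ consecutive blocks are independent Poisson patterns, so this is an extension.

Let $X=\delta^{1/2}Z^{(0)}+e$ and $X'=\delta^{1/2}Z^{(J)}+e'$ be the centered counts in blocks 0 and $J$. Both have covariance matrix $\delta I$, and $X\mp HX'=e\mp He'$. By polarization and Lemmas 1 and 2,
$$
\pm EX^TSX'=\tfrac12\big\{\|X\|_R^2+\|X'\|_R^2-\|e\mp He'\|_R^2\big\}=\frac\Delta\pi\log\Delta+O(\Delta).
$$
Counting pairs as in Section 2,
$$
\tfrac12\Delta K^*(t)=\tfrac12\Delta^2+\sum_{k=1}^{J-1}ET_0T_k+EU(B_0^*,B_J^*).
$$
Using (7), we obtain, with an absolute constant in the error term,
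$$
K^*(t)-2t=\pm\frac2\pi\log\Delta+2\sum_{k=1}^{J-1}\operatorname{corr}(T_0,T_k)+O(1).\tag{9}
$$

*Part (i).* Here $u=v$. Proposition 1 with $\epsilon=\min(1,v)$ gives
$$
|K^\pm(t)-2t|\le\frac2\pi\log^+v+12.
$$
For the reverse inequalities when $v\ge3$, use (9) with independent $T_k$ and $J=\lceil t/v\rceil$, so that $2v/3\le\Delta\le v$. When $v<3$, the Poisson process itself suffices.

*Part (ii), outer bounds.* Here $v=Q\to\infty$. Fix $\eta\in(0,1)$ and let $\Gamma$ be the spectrum of any extension. Since $Q=V(Q)=Q^2\int\operatorname{sinc}^2(Q\omega/2)\,\Gamma(d\omega)$,
$$
\Gamma[-x/Q,x/Q]\le\{Q\operatorname{sinc}^2(x/2)\}^{-1}\qquad\text{for }0<x\le2 .
$$
Use (3) and (4) with $\epsilon=1$ and $a=t\pm\frac12$, and split the integral into three ranges.

- On $|\omega|\le\eta/Q$, the integrand lies in $[-2\kappa a,2a]$.
- On $\eta/Q<|\omega|\le2/Q$, its modulus is at most $2Q/\eta$, so this range contributes $O(1/\eta)$.
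- By (5), the range $|\omega|>2/Q$ contributes at most $\frac2\pi\log Q+\frac72$ in modulus.

Therefore
$$
-\frac2\pi\log Q-\frac{2\kappa t}{Q\operatorname{sinc}^2(\eta/2)}-O(1/\eta)\le K^\pm(t)-2t\le\frac2\pi\log Q+\frac{2t}{Q\operatorname{sinc}^2(\eta/2)}+O(1/\eta).
$$

*Part (ii), attainment.* Take $J=\lceil t/(\eta Q)\rceil$, so that $2\eta Q/3\le\Delta\le\eta Q$ and $Q\le m\Delta\le(1+2\eta)Q$. Let $(\gamma_k)$ be a stationary standard Gaussian sequence whose correlation is $\cos l\phi$ at lag $lm$ and 0 at lags not divisible by $m$. Such a sequence is obtained by interleaving $m$ independent Gaussian sinusoids.

Let $T_k$ be the Poisson quantile transform of $\gamma_k$. As $\Delta\to\infty$, $\Delta^{-1/2}(T_k-\Delta)-\gamma_k\to0$ in $L^2$. Hence, uniformly in $\phi$, the sum in (9) equals $\sum_{l=1}^\ell\cos l\phi+o(\ell)$, where $\ell=\lfloor(J-1)/m\rfloor$ satisfies
$$
\frac t{(1+2\eta)Q}-2\le\ell\le\frac tQ .
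$$
With the plus sign in (9), take $\phi=0$, so that the cosine sum is $\ell$. With the minus sign, take $\phi=x_0/\max(\ell,1)$, where $\operatorname{sinc}x_0=-\kappa$. Comparison with an integral shows that the cosine sum is then $-\kappa\ell+O(1)$. Letting $Q\to\infty$ and then $\eta\to0$, here and in the outer bounds, completes the proof. ∎

### Proof of Proposition 3

We use Theorem 1 and Corollary 1 of Maxwell and Woodroofe (2000). Let $\Sigma_n$ be the partial sums of a mean zero, square integrable function of a stationary ergodic Markov chain, and let $\mathcal F_0$ be generated by the initial state. If $\sum n^{-3/2}\|E(\Sigma_n\mid\mathcal F_0)\|_2<\infty$, then $E\Sigma_n^2/n$ has a finite limit $\sigma^2$. Moreover, the Lévy distance between $N(0,\sigma^2)$ and the conditional law of $n^{-1/2}\Sigma_n$ given $\mathcal F_0$ tends to 0 in probability.

Apply this to the chain whose state at an integer time is the past of $M$ seen from that time. A fractional interval changes a count by $O(1)$ in $L^2$. Thus, as $r\to\infty$ through the reals, $V(r)/r\to\sigma^2$, and the conditional law of $r^{-1/2}\tilde M(0,r]$ given $\mathcal F^-$ tends in probability to $N(0,\sigma^2)$. The same holds with time reversed.

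**Lemma 3.** *There is a function $\eta(\delta)$, tending to 0 as $\delta\to\infty$, with the following property. Let $X_i=\tilde M((i-1)\delta,i\delta]$. For every $n$, on an enlarged probability space, there is a standard normal $n$-vector $Z$, independent of $M$ on $(-\infty,0]$, such that*
$$
\|X-\sigma\delta^{1/2}Z\|_R^2\le\eta(\delta)\,n\delta\log(2n).
$$
*The same is true with $(n\delta,\infty)$ in place of $(-\infty,0]$.*

*Proof.* Let $\xi_i$, $i\in\mathbb Z$, be uniform variables on $(0,1)$, independent of each other and of $M$. Let $\mathcal G_i$ be generated by $M$ on $(-\infty,i\delta]$ and by the $\xi_j$ with $j\le i$. If $P_i$ is the conditional distribution function of $X_i$ given $\mathcal G_{i-1}$ and $\Phi$ is the standard normal distribution function, set
$$
Z_i=\Phi^{-1}\big\{(1-\xi_i)P_i(X_i-)+\xi_iP_i(X_i)\big\}.
$$
The sequence $(X_i,Z_i)$ is stationary and adapted, and $Z_i$ is standard normal and independent of $\mathcal G_{i-1}$. Hence $Z=(Z_1,\ldots,Z_n)$ is standard normal and independent of $\mathcal G_0$. Put $e_i=X_i-\sigma\delta^{1/2}Z_i$.

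Now $X_1$ is the value of its conditional quantile function at $\Phi(Z_1)$. The conditional central limit theorem therefore gives $\delta^{-1/2}e_1\to0$ in probability. The variables $X_1^2/\delta$ are uniformly integrable, because they converge in law and their means converge to the mean of the limit. Hence $\|e_1\|_2=o(\delta^{1/2})$.

To handle sums, we use the doubling argument of Peligrad and Utev (2005). Let $Y_r=e_1+\cdots+e_r$. Since $\|E(Y_r\mid\mathcal G_0)\|_2\le\theta(r\delta)$, stationarity gives
$$
\|Y_{2r}\|_2^2\le2\|Y_r\|_2^2+2\|Y_r\|_2\,\theta(r\delta).
$$
So $a_j=2^{-j/2}\|Y_{2^j}\|_2$ satisfies $a_{j+1}\le a_j+2^{-j/2}\theta(2^j\delta)$. By (B) and the monotonicity of $\theta$,
$$
\sup_ja_j\le\|e_1\|_2+O\Big\{\delta^{1/2}\int_\delta^\infty r^{-3/2}\theta(r)\,dr\Big\}=o(\delta^{1/2}).
$$
The binary expansion of $r$ gives $\|Y_r\|_2\le4r^{1/2}\sup_ja_j$ for every $r$. Lemma 1 now yields the first assertion. The second follows by reversing time. ∎

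Take $J=\lceil t/v\rceil$, so that $2v/3\le\Delta\le v$, and take $n=\lceil\Delta/(\log\Delta)^{1/2}\rceil$. Then $\delta\sim(\log\Delta)^{1/2}\to\infty$. Furthermore, $\delta\operatorname{tr}R\sim\pi^{-1}\Delta\log\Delta$, and the right side of (7) is $O(\Delta\delta)=o(\Delta\log\Delta)$.

Write $\mathcal C=(B_1,\ldots,B_{J-1})$ for the middle blocks. By Lemma 3, the centered cell counts of $B_0$ and $B_J$ can be written as
$$
X=\sigma\delta^{1/2}Z+e,\qquad X'=\sigma\delta^{1/2}Z'+e',\qquad\|e\|_R^2+\|e'\|_R^2=o(\Delta\log\Delta),\tag{10}
$$
where $Z$ is independent of $\mathcal C$ and $Z'$ is independent of $(B_0,\mathcal C)$. In particular, $\|X\|_R^2=O(\Delta\log\Delta)$. For $M$ itself, (8) then gives $EX^TSX'=EX^TSe'=o(\Delta\log\Delta)$, so by (7),
$$
EU(B_0,B_J)=\tfrac12\lambda^2\Delta^2+o(\Delta\log\Delta).\tag{11}
$$

We now form a new joint law. Draw $\mathcal C$ from its law under $M$, draw an independent standard normal $Z$, and set $Z'=\pm H^TZ$. Each of the pairs $(\mathcal C,Z)$ and $(\mathcal C,Z')$ has the same law as before. Draw $B_0^*$ from the original conditional law of $B_0$ given $(\mathcal C,Z)$, and draw $B_J^*$ from the original conditional law of $B_J$ given $(\mathcal C,Z')$.

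The triples $(B_0^*,\mathcal C,Z)$ and $(\mathcal C,B_J^*,Z')$ retain their original laws. Thus the construction in Section 2 applies, and (10) holds for the cell counts of the new blocks. Since $EZ^TSZ'=\pm\operatorname{tr}R$, it follows from (7), (8) and (10) that
$$
EU(B_0^*,B_J^*)=\tfrac12\lambda^2\Delta^2+\{\pm\sigma^2/\pi+o(1)\}\Delta\log\Delta .
$$
Together with (2) and (11), this shows that both $K^+(t)-K(t)$ and $K(t)-K^-(t)$ are at least $\{2\sigma^2/(\pi\lambda^2)-o(1)\}\log v$.

On the other hand, with $\epsilon=1$, the convergence of $V(r)/r$ gives
$$
w=\{2\sigma^2/\pi+o(1)\}\log v+O(u/v).
$$
The interval in (1) has length $2w/\lambda^2$ and contains $[K^-(t),K^+(t)]$. Since $u/v=o(\log v)$, all the stated expansions follow. ∎

### Proof of Proposition 4

Choose coordinates so that $t\mathbf e\notin W-W$, where $\mathbf e$ is the first coordinate vector. Dilate space by $L=\lambda^{1/d}$. The intensity is now 1, the window is $LW$, and the distance of interest is $r=Lt$. Let $\mathcal B$ be the closed ball of radius $r$ about 0, and let $A=[0,1]^d$. We must show that $\pm\{K^\pm(r)-|\mathcal B|\}$ is of exact order $L^{(d-1)/2}$.

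Constants below do not depend on $L$. The standard estimate for Bessel functions gives
$$
|\hat1_{\mathcal B}(\omega)|\le CL^{(d-1)/2}(L^{-1}+|\omega|)^{-(d+1)/2}.\tag{12}
$$

*Outer bounds.* Let $M^*$ be an extension with spectrum $\Gamma$. For some $c\in(0,1]$, it is Poisson on every cube of side $cL$. Put $F(x)=M^*(x+\mathcal B)-|\mathcal B|$ and $\bar F=\int_AF(x)\,dx$. Then
$$
K^*(r)+1-|\mathcal B|=E\int_AF\,dM^*=\int|\hat1_A|^2\,\hat1_{\mathcal B}\,d\Gamma+E\int_A(F-\bar F)\,dM^*,\tag{13}
$$
where the first term on the right is $\operatorname{cov}\{M^*(A),\bar F\}$.

The integral of $e^{-i\omega_0\cdot x}$ against $M^*$ over a cube of side $cL$ has variance $(cL)^d$. It follows that $\Gamma$ gives mass at most $CL^{-d}$ to the cube of side $1/L$ centered at any $\omega_0$. Also, $|\hat1_A|^2\le C\prod_i(1+\omega_i^2)^{-1}$. This bound and (12) vary by at most a bounded factor on each such cube. So the first term on the right of (13) has modulus at most
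$$
CL^{(d-1)/2}\int|\omega|^{-(d+1)/2}\prod_i(1+\omega_i^2)^{-1}d\omega .
$$
The integral is finite because $(d+1)/2<d$.

For the second term, note that the balls $x+\mathcal B$, $x\in A$, differ only within the shell
$$
\Omega=\{y:\big||y|-r\big|\le d^{1/2}\},
$$
whose volume is $O(L^{d-1})$. Divide $\Omega$ into a bounded number of sets $\Omega_j$, each contained in a cube of side $cL$.

Balls form a Vapnik–Chervonenkis class. Consequently, for $k$ independent points from any distribution, the largest deviation of the count in a ball from its mean has second moment at most $Ck$ (van der Vaart and Wellner 1996, Theorems 2.6.4 and 2.14.1). Conditioning on the Poisson count $M^*(\Omega_j)$ gives
$$
E\sup_{x\in A}\big\{M^*((x+\mathcal B)\cap\Omega_j)-|(x+\mathcal B)\cap\Omega_j|\big\}^2\le C|\Omega_j| .
$$
By the triangle inequality, $\|\sup_A|F-\bar F|\|_2=O(L^{(d-1)/2})$. Since $\|M^*(A)\|_2=O(1)$, the last term in (13) is $O(L^{(d-1)/2})$ as well.

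*Attainment.* For $k\in\mathbb Z^d$, let $g(k)=P(k+\xi-\xi'\in\mathcal B)$, where $\xi$ and $\xi'$ are independent and uniform on $A$. Write $f^\vee(\omega)=\sum_kf(k)e^{ik\cdot\omega}$ for $\omega\in[-\pi,\pi]^d$. Poisson summation gives
$$
g^\vee(\omega)=\sum_{j\in\mathbb Z^d}\hat1_{\mathcal B}(\omega+2\pi j)\,|\hat1_A(\omega+2\pi j)|^2 .
$$
The weights $|\hat1_A(\omega+2\pi j)|^2$ sum to 1, so (12) implies $|g^\vee(\omega)|\le CL^{(d-1)/2}|\omega|^{-(d+1)/2}$.

Let $\mathcal Lf(k)=2f(k)-f(k+\mathbf e)-f(k-\mathbf e)$ and $h=\mathcal L^dg$. The operator $\mathcal L^d$ multiplies Fourier series by $(2-2\cos\omega_1)^d\le|\omega|^{2d}$, so $|h^\vee|\le CL^{(d-1)/2}$.

Choose a smooth, even, compactly supported $\chi\ge0$ that equals 1 near $\pm t\mathbf e$ and vanishes near $W-W$. Put $\chi_L(k)=\chi(k/L)$ and
$$
\rho=\pm\epsilon L^{-(d-1)/2}\,\mathcal L^d(\chi_Lh).
$$
Multiplication by $\chi_L$ increases the supremum norm of a Fourier series by a factor of at most $(2\pi)^{-d}\|\hat\chi\|_1$. Thus $|\rho^\vee|\le1$ for a small $\epsilon>0$ not depending on $L$, and then $\sum_k\rho(k)^2\le1$ by Parseval's identity. The function $\rho$ is even, and for large $L$ it vanishes within distance $d^{1/2}$ of $L(W-W)$, in particular at 0.

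Hence there is a stationary standard Gaussian field $(Z_k)$ with correlation $\rho(k)$ at lag $k\ne0$. Let $N_k$ be the Poisson(1) quantile transform of $Z_k$. Place $N_k$ independent uniform points in $k+A$, and translate the whole pattern by a uniform vector in $A$. The cells meeting any translate of $LW$ have independent $Z_k$, so this is an extension.

Let $b_j$ be the coefficients of the quantile transform in the orthonormal Hermite basis. Then $b_1>0$ and $\sum_{j\ge1}b_j^2=1$. For $k\ne0$, $\operatorname{cov}(N_0,N_k)=\sum_{j\ge1}b_j^2\rho(k)^j$, which is within $\rho(k)^2$ of $b_1^2\rho(k)$. Since $\mathcal L$ is symmetric,
$$
K^*(r)-|\mathcal B|=\sum_{k\ne0}\operatorname{cov}(N_0,N_k)\,g(k)=\pm\epsilon b_1^2L^{-(d-1)/2}\sum_k\chi_L(k)h(k)^2+O(1).
$$

For some $c'>0$, at least $c'L^{d-1}$ lattice lines parallel to $\mathbf e$ cross the boundary of $\mathcal B$ near $r\mathbf e$, well inside the region where $\chi_L=1$. Along each such line, $g$ falls from 1 to 0 in a bounded number of steps and then remains 0. Recovering $g$ from $h$ by $2d$ summations from the right expresses the value 1 as a combination of a bounded number of values of $h$ near the crossing, with bounded coefficients. Each line therefore contributes at least a fixed positive amount to $\sum\chi_Lh^2$. This sum is thus at least a constant multiple of $L^{d-1}$, which completes the proof. ∎
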